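# The Price of Not Knowing How Fast a Human Adapts to a Robot

Claude

*Autonomous unpublished manuscript*

## Abstract

In the partial adaptation game of Nikolaidis, Nath, Procaccia and Srinivasa, a robot picks one of $m$ actions in each of $T$ rounds, and its human teammate learns the best response to that action with probability $\alpha$. The robot's optimal policy is computed from $\alpha$. We determine how much of the optimal reward can be guaranteed when the rewards are known and nonnegative but the learning rate is uncertain.

If all actions share one unknown rate, the best randomized policy loses a worst-case factor that tends to the golden ratio as $T$ grows. We give this factor exactly for every $T\ge2$. If instead the rates of the actions are independent draws from an unknown distribution, no constant factor is possible, even when the mean rate $\alpha$ is known exactly. Against a robot that knows the distribution, the worst-case factor is
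$$(1+o(1))\frac{\ln M}{\ln\ln M}\qquad\text{as } M=\min\{m,T,\lfloor1/\alpha\rfloor\}\to\infty .$$
The lower bound applies to all randomized policies, and a simple deterministic policy matches it. Both results hold in all three observability models of the game.

## 1 Introduction

A robot can improve its team's performance by showing a person what it can and cannot do. Such a demonstration sacrifices reward now for reward later. Whether it is worth the sacrifice depends on how quickly the person learns.

Nikolaidis, Nath, Procaccia and Srinivasa [1] model this decision as a repeated game with a common payoff matrix. Each time the robot plays a row, the human learns that row with probability $\alpha$. When the robot observes her learning, an optimal policy stays with the first row that she learns and can be computed in $O(mT)$ time.

This policy needs the value of $\alpha$. In their table-clearing experiment, the robot planned with $\alpha=0.9$, while the reported fraction of participants who had learned to empty a heavy bottle by the second round was 73%. The authors point out that the rate depends on the task and the population, and that it may differ between robot actions.

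In this paper, we ask *how much of the optimality guarantee any policy can retain when these rates are uncertain*. We assume that the rewards are nonnegative and known to the robot. The *price* of an uncertainty is the factor that the best policy loses, on the worst task, against a robot that does not have that uncertainty.

We first keep one rate for all rows. We compute the price of not knowing it for every horizon $T\ge2$, and show that the price tends to $\varphi=(1+\sqrt5)/2$ (Theorem 1). For a human who learns after acting, and whose learning is observed, we also compute the price of knowing the rate only within a factor $\kappa$ (Theorem 2).

Our main result concerns rows whose rates are drawn independently from an unknown distribution with known mean $\alpha$. The robot then knows exactly how likely a first demonstration is to succeed. It does not know whether, after some failures, to persist or to move on to a less valuable row. With $M=\min\{m,T,\lfloor1/\alpha\rfloor\}$, the policy of [1] can lose a factor $\Omega(M)$. We show that *the loss can be reduced to $(1+o(1))\ln M/\ln\ln M$ and no further* (Theorem 3). The lower bound needs no computational assumption, and it holds even if the robot sees every learning event as it occurs.

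## 2 Relevant Work

Uncertainty about a teammate is often handled with a prior. Nikolaidis et al. [2] maintain a belief over the user's adaptability, and Losey and O'Malley [3] maintain one over her learning strategy. We use the criterion of prior-independent optimization [4], in which a single policy must compete with the optimal policy for every candidate distribution.

Two papers are close to our common-rate setting. Guo, Wu and Yiu [5] ask when to abandon a task whose attempts succeed with an unknown probability. They compare expected cost with that of a person who knows the probability, and obtain a limiting ratio of $1.47767\ldots$ Our benchmark is of the same kind, but we maximize reward over many rows, and a success loses value as the deadline approaches. Blum, Diana, Ravichandran and Tolbert [6] study a stable arm and an ambitious arm that starts to improve after an unknown number of pulls. The policy of trying the ambitious option first, with a switching time that balances two extreme cases, appears there. We use it in Section 5.

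In improving bandits [7], the reward of each of $k$ arms is an unknown concave increasing function of its number of pulls. The best randomized ratio is $\Theta(\sqrt k)$ for long enough horizons [8, 9]. The lower bound of [8] hides one good arm from the algorithm and reveals it to the benchmark. In our setting, the benchmark does not know which rows are easy to learn either.

Luby, Sinclair and Zuckerman [10] prove that restarting a randomized algorithm with an unknown running-time distribution costs a logarithmic factor; see also [11]. The idea of sweeping from a few long trials to many short ones comes from this work and is also used in Hyperband [12]. Our policy in Section 6 builds on it. Their lower bound does not apply to mixtures of geometric distributions, for which restarting after every step is always optimal. Our lower bound comes from the unequal rewards of the rows.

## 3 Formal Model

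A *task* consists of $m$ rows, one for each robot action, and is played for $T\ge2$ rounds. Row $i$ pays $C_i$ under the human's initial response, and pays its largest entry $R_i$ once she has learned it. We assume $0\le C_i\le R_i$. Any such list of pairs $(C_i,R_i)$ arises from a payoff matrix with two columns. The robot knows the pairs and $T$.

Row $i$ has a rate $\alpha_i\in[0,1]$. The human learns it at its $\tau_i$-th play, where $\Pr[\tau_i>\ell\mid\alpha_i]=(1-\alpha_i)^\ell$. Given the rates, the learning times $\tau_i$ are independent. The three models of [1] are as follows.

**$\mathbf M_1$.** The $\ell$-th play of row $i$ pays $R_i$ if $\ell\ge\tau_i$, and $C_i$ otherwise. The robot finds out that the row is learned at the end of play $\tau_i$.

**$\mathbf M_2$.** The $\ell$-th play pays $R_i$ if $\ell>\tau_i$, and $C_i$ otherwise. The robot finds out at the end of play $\tau_i$.

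**$\mathbf M_3$.** The rewards are those of $\mathbf M_2$, but the robot finds out only at the end of play $\tau_i+1$ of that row.

A policy may be randomized and may depend on everything that the robot has observed.

## 4 Approach

A *scenario* $D$ specifies how the rates are generated. Let $U(\pi,D)$ be the expected total reward of policy $\pi$, and let $\mathrm{OPT}(D)=\max_\pi U(\pi,D)$. A policy *guarantees* $\rho$ on a set of scenarios if $U(\pi,D)\ge\rho\,\mathrm{OPT}(D)$ for every $D$ in the set. The *price* is $1/\rho^*$, where $\rho^*$ is the supremum of the values that can be guaranteed on every task. The policy may depend on the task.

We consider two kinds of scenario.

**Common rate.** Every row has the same rate $\alpha$. The benchmark $\mathrm{OPT}(\alpha)$ is the optimum studied in [1]. This is the subject of Section 5.

**Row-dependent rates.** The rates are independent draws from a distribution $\mu$ on $[0,1]$. The robot knows the mean $\alpha$ of $\mu$. The benchmark $\mathrm{OPT}(\mu)$ knows $\mu$, but does not see the individual rates. This is the subject of Section 6.

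Our lower bounds use the *failure path* of a deterministic policy, which is the sequence of rows that it plays with a human who never learns. The policy follows this path until it finds out that something has been learned. The path is the same in every scenario, so the scenarios compete for its $T$ rounds.

## 5 Theory: A Common Rate

Let $d=0$ in $\mathbf M_1$ and $d=1$ otherwise. Let $e=1$ in $\mathbf M_3$ and $e=0$ otherwise. For $1\le t\le T$, $0\le s\le T$ and $y\ge0$, define
$$w_t=T-t+1-d,\qquad W(s)=\sum_{t=1}^{s}w_t,$$
$$f_s(y)=T-s+y\,W(s-e),\qquad F(y)=\max_s f_s(y),$$
with $W(-1)=0$. A row that is played in every round and learned in round $t$ pays its high reward $w_t$ times. Note that $W(T-e)=W(T)>0$ in every model. Throughout this section, $S$ denotes a random variable on $\{0,\dots,T\}$, and $\tau$ a learning time of rate $\alpha$.

### 5.1 No Information About the Rate

Let $c=\max_iC_i$ and $R=\max_iR_i$. The policy $\pi_s$ plays a row with $R_i=R$ for $s$ rounds. If it has found out by then that the row is learned, it stays there. Otherwise it plays a row with $C_i=c$ until the end.

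**Lemma 1.** *In each model, on every task, the randomized policy $\pi_S$ guarantees*
$$\min\left\{1-\frac{\mathbb E S}{T},\ \frac{\mathbb E\,W(S-e)}{W(T)}\right\}\tag{1}$$
*on the set of all common rates $\alpha\in[0,1]$.*

The idea is to bound the optimum by a baseline plus a gain from teaching, and to secure a share of each.

*Proof.* Under any policy, each round produces a learning event with probability $\alpha$ until the first such event. If the first event occurs in round $t$, at most $w_t$ rounds pay more than $c$. Hence
$$\mathrm{OPT}(\alpha)\le cT+(R-c)\sum_{t=1}^T\Pr[\tau=t]\,w_t.\tag{2}$$
If the row taught by $\pi_s$ has learning time $t\le s-e$, the policy earns at least $Rw_t\ge c(T-s)+(R-c)w_t$. Otherwise it earns at least $c(T-s)$. Hence
$$U(\pi_s,\alpha)\ge c(T-s)+(R-c)\sum_{t=1}^{s-e}\Pr[\tau=t]\,w_t.\tag{3}$$
Since $\Pr[\tau=t]$ is nonincreasing in $t$, the sum in (3) is at least $W(s-e)/W(T)$ times the sum in (2). Averaging over $S$ proves the lemma. ∎

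For $0<\eta<1$, let $\mathcal T_\eta$ be the task with a *safe* row $(1,1)$ and a *risky* row $(0,1/\eta)$. On this task, the trade-off in (1) is unavoidable.

**Lemma 2.** *In each model, for every policy $\pi$ on $\mathcal T_\eta$ there is a random variable $S$ such that, for every $y\in[0,1/\eta]$,*
$$U(\pi,\eta y)\le\mathbb E f_S(y)+O(\eta),\qquad \mathrm{OPT}(\eta y)\ge F(y)-O(\eta).$$
*The implied constants depend only on $y$ and $T$.*

*Proof.* The second inequality follows from (3). For the first, fix the policy's random choices, and let $s$ be the number of risky plays on its failure path.

Some row has learning time at most $T$ with probability $O(\eta)$. The expected reward from the safe row is therefore at most $T-s+O(\eta)$.

The risky row pays at most $T/\eta$ in total. Both learning times are at most $T$ with probability $O(\eta^2)$, so this event contributes $O(\eta)$. In the remaining case, the risky row can pay only if the safe row is never learned and the risky row has a learning time $\ell\le s-e$. Each such $\ell$ has probability at most $\eta y$ and yields at most $w_\ell/\eta$. The total is at most $yW(s-e)$.

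Averaging over the random choices gives $S$. ∎

**Theorem 1.** *Let $\rho_T$ be the maximum of (1) over all distributions of $S$. In each of $\mathbf M_1,\mathbf M_2,\mathbf M_3$, the price of an unknown common rate is exactly $1/\rho_T$, and*
$$1/\rho_T=\varphi+O(1/T).$$
*In $\mathbf M_2$, the price is at most $\varphi$ for every $T\ge2$.*

*Proof.* Lemma 1 shows that $\rho_T$ can be guaranteed. Suppose that $\rho$ can be guaranteed on every $\mathcal T_\eta$. Apply Lemma 2 at $0$ and at a fixed $y>0$, using $F(0)=T$ and $F(y)\ge yW(T)$. This gives
$$\rho\le1-\frac{\mathbb ES}{T}+O(\eta),\qquad \rho\le\frac{\mathbb E\,W(S-e)}{W(T)}+\frac{T}{yW(T)}+O(\eta).$$
Thus $\rho\le\rho_T+T/(yW(T))+O(\eta)$. Letting $\eta\to0$ and then $y\to\infty$ gives $\rho\le\rho_T$.

For the limit, put $Z=1-S/T$. Then $W(S-e)/W(T)=1-Z^2+O(1/T)$. By Jensen's inequality,
$$\min\{\mathbb EZ,\ 1-\mathbb EZ^2\}\le\max_{0\le z\le1}\min\{z,\ 1-z^2\}=1/\varphi.$$
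A constant $Z$ within $1/T$ of $1/\varphi$ attains this value up to $O(1/T)$.

Finally, in $\mathbf M_2$, let $V=T-S$ take the two integer values adjacent to $T/\varphi$, with mean $T/\varphi$. The first term of (1) is $1/\varphi$. The second is $1-\mathbb E[V(V-1)]/(T(T-1))$, and
$$\mathbb E[V(V-1)]\le\frac{T^2}{\varphi^2}+\frac14-\frac T\varphi\le\frac{T(T-1)}{\varphi^2},$$
because $T\ge2>\varphi^3/4$. So the second term is at least $1-1/\varphi^2=1/\varphi$. ∎

### 5.2 A Rate Known Within a Factor

In this subsection we work in $\mathbf M_2$. The robot is given an interval $[a,b]\subseteq(0,1]$ that contains $\alpha$, where $b\le\kappa a$. The price is now the worst case over both tasks and such intervals. Define
$$\rho_T(\kappa)=\inf_{x>0}\ \max_S\ \min_{y\in\{x,\kappa x\}}\frac{\mathbb Ef_S(y)}{F(y)}.$$

A *schedule* $\sigma=(i_1,\dots,i_T)$ plays row $i_t$ in round $t$ until some row is learned, and then stays with that row. Its value is
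$$U(\sigma,\alpha)=\sum_{t=1}^T\bigl(u_tC_{i_t}+v_tR_{i_t}\bigr),\qquad u_t=(1-\alpha)^{t-1},\quad v_t=\alpha w_tu_t.$$
Taking a row with $C_i=R_i=1$ shows that $\sum_t(u_t+v_t)=T$. We use one result of [1, Lemma 2 and Theorem 1]: *in $\mathbf M_2$ with a known common rate, some schedule is optimal.*

**Lemma 3.** *In $\mathbf M_2$, for every task and every distribution $\nu$ on $[a,b]$, some schedule $\sigma$ satisfies $\mathbb E_\nu U(\sigma,\alpha)\ge\rho_T(\kappa)\,\mathbb E_\nu\mathrm{OPT}(\alpha)$.*

The proof decomposes an arbitrary task into two-row tasks. It then shows that, on these, the slow-learning limit of Lemma 2 is the worst case.

*Proof.* Write $\rho=\rho_T(\kappa)\le1$, and let $h(u,v)=\max_i(uC_i+vR_i)$ for $u,v\ge0$. The rows of a schedule can be optimized separately for each round. The claim is therefore
$$\sum_th(\mathbb E_\nu u_t,\mathbb E_\nu v_t)\ \ge\ \rho\,\mathbb E_\nu\sum_th(u_t,v_t),\tag{4}$$
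and both sides are linear in $h$.

The function $g(z)=h(1-z,z)$ is convex, nondecreasing and piecewise linear on $[0,1]$. So $g(z)=g(0)+\sum_{j\ge1}\gamma_j(z-\theta_j)^+$, with $\gamma_j\ge0$ and $0\le\theta_j<1$. Its last linear piece has intercept $\gamma_0=g(0)-\sum_{j\ge1}\gamma_j\theta_j$. This intercept is one of the $C_i$, so it is nonnegative. By homogeneity,
$$h(u,v)=\gamma_0(u+v)+\sum_{j\ge1}\gamma_j\max\{\theta_j(u+v),\,v\}.$$
Inequality (4) holds for the linear terms, including any term with $\theta_j=0$. It remains to prove it for the task with rows $(\theta,\theta)$ and $(0,1)$, where $0<\theta<1$.

On this task $\pi_s$ is a schedule. With $y=\alpha(1-\theta)/\theta$,
$$U(\pi_s,\alpha)=\theta\Bigl(T+\sum_{t\le s}(1-\alpha)^{t-1}(yw_t-1)\Bigr)=\theta\,\mathbb Ef_{\min(s,\tau)}(y).$$
Let $s^*$ be the number of rounds with $yw_t>1$. Then $\pi_{s^*}$ is an optimal schedule for $\alpha$. The sequence $f_s(y)$ is nonnegative, increases up to $s^*$, and is nonincreasing afterwards. We claim that, for all $j\ge1$,
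$$f_{\min(s,j)}(y)\ge\frac{f_s(y)}{F(y)}\,f_{\min(s^*,j)}(y).$$
If $j\le\min(s,s^*)$, both minima equal $j$, and the claim follows from $f_s\le F$. Otherwise $\min(s,j)$ lies between $s$ and $s^*$. The left side is then at least $f_s(y)$, and the right side is at most $f_s(y)$.

Taking $j=\tau$ and averaging gives $U(\pi_s,\alpha)\ge\mathrm{OPT}(\alpha)f_s(y)/F(y)$.

As $\alpha$ ranges over $[a,b]$, the value $y$ stays in $[x,\kappa x]$, where $x=a(1-\theta)/\theta$. Choose $S$ so that $\mathbb Ef_S(y)-\rho F(y)\ge0$ at both endpoints. This function is concave in $y$, so it is nonnegative on the whole interval. Thus $\pi_S$ guarantees $\rho$ on this task, which proves (4). ∎

**Theorem 2.** *In $\mathbf M_2$, the price of knowing a common rate within a factor $\kappa\ge1$ is exactly $1/\rho_T(\kappa)$. For $T=3$ and $1\le\kappa\le2$, it equals*
$$\frac{4\sqrt\kappa+2}{3\sqrt\kappa+3}.$$

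*Proof.* There are finitely many schedules, and $U(\sigma,\alpha)-\rho_T(\kappa)\mathrm{OPT}(\alpha)$ is continuous on $[a,b]$. By Lemma 3 and the minimax theorem, some random schedule guarantees $\rho_T(\kappa)$. Conversely, apply Lemma 2 at the endpoints of $[\eta x,\eta\kappa x]$, let $\eta\to0$, and take the infimum over $x$.

For $T=3$, we have $f_0=3$, $f_1=2+2y$, $f_2=1+3y$ and $f_3=3y$. So $F$ has breakpoints at $1/2$ and $1$. When $\kappa\le2$, the interval $(x,\kappa x)$ contains at most one of them. If it contains none, nothing is lost.

Otherwise, the two lines that meet at the breakpoint dominate the others on the interval. Each is optimal at one endpoint and has a relative loss at the other. If these losses are $\ell_1$ and $\ell_2$, the best mixture has relative loss $1/(\ell_1^{-1}+\ell_2^{-1})$. Direct substitution gives
$$\frac1{\ell_1}+\frac1{\ell_2}=1+A\left(\frac1{1-z}+\frac1{\kappa z-1}\right),\qquad \frac1\kappa<z<1,$$
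where $(A,z)=(3,2x)$ at the first breakpoint and $(A,z)=(4,x)$ at the second. The minimum is attained at $A=3$ and $z=\kappa^{-1/2}$. The worst relative loss is therefore $(\sqrt\kappa-1)/(4\sqrt\kappa+2)$, which gives the formula. ∎

## 6 Theory: Row-Dependent Rates

The rates are now independent draws from an unknown distribution $\mu$ with known mean $\alpha>0$. Let
$$M=\min\{m,T,\lfloor1/\alpha\rfloor\},\qquad\lambda=\ln M,\qquad\delta=1/\ln\lambda,$$
so that $\delta\lambda=\ln M/\ln\ln M$. We take $M$ sufficiently large. Every $o(\cdot)$ refers to $M\to\infty$ and is uniform in all other parameters.

Planning as if every rate were $\alpha$ can be very costly. Take $n=\lfloor M/4\rfloor$ rows with $C_i=0$, where $R_1=2$ and every other $R_i$ is $1$. Let each rate be $1$ with probability $\alpha$, and $0$ otherwise. In $\mathbf M_1$ and $\mathbf M_2$, the policy of [1] keeps teaching row 1 and earns at most $2\alpha T$. Trying each row twice and staying with one that pays earns at least $\frac T2(1-(1-\alpha)^n)\ge\alpha nT/4$. The loss is a factor $\Omega(M)$.

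### 6.1 A Lower Bound for Every Policy

**Lemma 4.** *There are a task with at most $m$ rows and distributions $\mu_1,\dots,\mu_K$, all with mean $\alpha$, where $K=(1+o(1))\delta\lambda$, with the following property. In each of the three models, every randomized policy $\pi$ satisfies*
$$\sum_{k=1}^K\frac{U(\pi,\mu_k)}{\mathrm{OPT}(\mu_k)}\le1+o(1).$$

The lemma says that no policy does appreciably better than guessing one of $K$ distributions.

The rows form $K$ tiers, each much larger and much less valuable than the one before. Under $\mu_k$, learnable rows are so rare that the earlier tiers are very unlikely to contain one. They are also slow enough to learn that tier $k$ can usefully absorb all $T$ rounds, so the later tiers offer about the same chance of success for less reward. To first order, only rounds spent in tier $k$ help.

*Proof.* **The construction.** Let $Q=\lceil\lambda/\delta^2\rceil$, and let $K$ be the largest integer with $Q^K\le M/\lambda^2$. Since $\ln Q=(1+o(1))\ln\lambda$, we have $K=(1+o(1))\delta\lambda$. For $1\le k\le K$, tier $k$ has $n_k=Q^k$ rows, each with $(C_i,R_i)=(0,\delta^k)$. The number of rows is at most $2n_K\le m$.

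Let $\beta=\min\{\alpha,1/(\lambda T)\}$, and define $\theta\in[0,\alpha]$ by $\theta+(1-\theta)\beta=\alpha$. If $\theta>0$, then $\beta T=1/\lambda$ and $\theta n_K\le\alpha M/\lambda^2\le1/\lambda^2$. So in every case
$$\beta T\le1/\lambda,\qquad\theta n_K\le\beta T/\lambda.\tag{5}$$
Put
$$a_k=\frac{\delta n_k}{T},\qquad p_k=\frac{\beta}{a_k}=\frac{\beta T}{\delta n_k}.$$
Both lie in $(0,1)$. Under $\mu_k$, a row has rate $1$ with probability $\theta$. Otherwise it has rate $a_k$ with probability $p_k$, and rate $0$ with probability $1-p_k$. The mean is $\alpha$. The mass at $1$ serves only to adjust the mean.

Let $\mathcal E$ be the event that no row has rate $1$. By (5), $\Pr[\mathcal E^c]\le2\beta T/\lambda=o(1)$. Given $\mathcal E$, the learning times are independent, with
$$\Pr[\tau_i=\ell\mid\mathcal E]=\beta(1-a_k)^{\ell-1}\le\beta.\tag{6}$$
We measure rewards under $\mu_k$ in units of $N_k=\delta^k\beta T^2/2$.

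**The informed robot.** Let $L=\lfloor T/n_k\rfloor$. Play the rows of tier $k$ one after another, $L$ times each, and stay with the first row that pays.

Suppose that round $t$ is scheduled as the $\ell$-th play of a row, with $\ell<L$. Consider the event that this row has learning time $\ell$, while all rows scheduled before it have learning times above $L$. By (5), (6) and $a_kL\le\delta$, its probability given $\mathcal E$ is at least
$$(1-\beta T)\,\beta\,(1-a_k)^L\ge(1-1/\lambda)(1-\delta)\beta.$$
These events are disjoint for different $t$. In every model, the event for round $t$ yields at least $(T-t)\delta^k$. All but at most $2n_k\le2T/\lambda^2$ rounds are of this form. Summing over them gives
$$\mathrm{OPT}(\mu_k)\ge(1-o(1))N_k.\tag{7}$$

**An arbitrary policy.** First let $\pi$ be deterministic. Let $Y_j$ be the sum of $T-t+1$ over the rounds $t$ in which its failure path plays tier $j$. These numbers do not depend on the distribution, and $\sum_jY_j=T(T+1)/2$. We divide the reward under $\mu_k$ into three parts.

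*Part 1: tiers $j<k$.* A row can pay only if its rate is nonzero. By (5), this has probability at most $\theta+p_k\le2p_k$. Even if every such row paid in all $T$ rounds, these tiers would contribute at most
$$2p_kT\sum_{j<k}(Q\delta)^j\le4p_kT(Q\delta)^{k-1}=\frac{8N_k}{\delta^2Q}\le\frac{8N_k}{\lambda}.$$

*Part 2: tiers $j\ge k$, when $\mathcal E$ fails or at least two rows are learned.* These tiers pay at most $\delta^kT$ in total, so the event $\mathcal E^c$ contributes at most $4N_k/\lambda$.

Now condition on $\mathcal E$ and on all past plays and learning events, observed or not. Unsuccessful plays can only lower the probability that a row has rate $a_k$. Hence the next round produces a learning event with probability at most $p_ka_k=\beta$. Two or more learning events therefore occur with probability at most $\binom T2\beta^2\le\beta T/(2\lambda)$. This contributes at most $N_k/\lambda$.

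*Part 3: tiers $j\ge k$, when $\mathcal E$ holds and exactly one row is learned.* Suppose that the row is learned in round $t$. The policy has followed its failure path through that round, so $t$ determines both the row and its learning time. By (6), this event has probability at most $\beta$. If the row is in tier $j$, the reward is at most $(T-t+1)\delta^j$. This part contributes at most $\beta\sum_{j\ge k}\delta^jY_j$.

There is no reward if no row is learned. Adding the three parts gives
$$\frac{U(\pi,\mu_k)}{N_k}\le\frac{13}{\lambda}+\frac2{T^2}\sum_{j\ge k}\delta^{j-k}Y_j.$$
Summing over $k$, we obtain
$$\sum_{k=1}^K\frac{U(\pi,\mu_k)}{N_k}\le\frac{13K}{\lambda}+\frac{1+1/T}{1-\delta}=1+o(1).$$
This inequality extends to randomized policies by averaging. Together with (7), it proves the lemma. ∎

### 6.2 Design of a Matching Policy

The policy works in phases. It begins with the most valuable row and widens its search by a factor of about $q$ in each phase. Later phases are longer, because a late success leaves fewer rounds in which to profit from it.

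In this subsection, let $q=\lceil\delta^3\lambda\rceil$ and $K=\lceil\ln M/\ln q\rceil$. Again $K=(1+o(1))\delta\lambda$, and moreover $q/\delta=o(K)$. Define
$$J_k=\left\lceil\frac M{q^{K-k}}\right\rceil,\qquad s_k=T\sqrt{1-k/K}\qquad(0\le k\le K),$$
$$\Delta_k=(1-\delta)(s_k-s_{k+1}),\qquad L_k=\lceil\Delta_k/J_k\rceil\qquad(0\le k<K).$$
Then $J_0=1$, $J_K=M$ and $J_k\le J_{k+1}\le qJ_k$.

> **Algorithm 1: Widening search**
>
> 1. Sort the rows so that $R_1\ge R_2\ge\cdots$. Let $c=\max_iC_i$, and let $m'$ be the number of rows with $R_i>c$.
> 2. For each $k=0,\dots,K-1$ with $J_k\le m'$, run *phase $k$*: play each of the rows $1,\dots,J_k$ for $L_k+1$ consecutive rounds.
> 3. As soon as a round pays more than $c$, abandon the phases and play that row until the end.
> 4. If the phases finish without such a round, play a row with $C_i=c$ until the end.

**Lemma 5.** *In each of the three models, for every task with at most $m$ rows and every $\mu$ with mean $\alpha$, Algorithm 1 earns at least $(1-o(1))\,\mathrm{OPT}(\mu)/K$ in expectation.*

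We compare the two robots at each reward level. The algorithm loses a factor $K$ by dividing its time among the phases. It also loses by searching up to $q$ times too few rows. The main point is that these two losses add rather than multiply, so $q$ can be almost as large as $K$.

*Proof.* **Time remaining.** Phase $k$ takes at most $\Delta_k+2J_k$ rounds. We have
$$\sum_{k<K}J_k\le K+\frac M{q-1}=o(\delta T),\qquad s_k-s_{k+1}\le\frac T{\sqrt K}=o(\delta T).$$
The number of rounds left after phase $k$ is thus at least $\delta T+(1-\delta)s_{k+1}-o(\delta T)$. For large $M$, this is at least
$$D_k=(1-\delta)s_k+\delta T/2.$$
In particular, the phases fit within the horizon. Since $s_k(s_k-s_{k+1})\ge(s_k^2-s_{k+1}^2)/2$,
$$D_k\ge\frac{\delta T}2,\qquad\Delta_kD_k\ge(1-\delta)^2\frac{T^2}{2K}.\tag{8}$$

**Reward levels.** For $r\ge0$, let $A(r)$ and $B(r)$ be the expected numbers of rounds that pay more than $r$, under Algorithm 1 and under an optimal policy for $\mu$ respectively. The expected rewards are $\int_0^\infty A(r)\,dr$ and $\int_0^\infty B(r)\,dr$. It suffices to prove that, uniformly in $r$,
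$$B(r)\le(1+o(1))\,K\,A(r).\tag{9}$$

If $r<c$, every round after the phases pays more than $r$. So $A(r)\ge\delta T/2$, while $B(r)\le T$. Since $2/\delta=o(K)$, (9) holds.

Let $r\ge c$, and let $J\le m'$ be the number of rows with $R_i>r$. A round pays more than $r$ only if one of these rows has been learned. If $J=0$, there is nothing to prove. Otherwise, let $k\le K-1$ be the largest index with $J_k\le J$, and write
$$G(\ell)=\mathbb E_{a\sim\mu}(1-a)^\ell,\qquad p=1-G(L_k)^{J_k}.$$
With probability $p$, some row $i\le J_k$ has $\tau_i\le L_k$. In every model, that row pays $R_i$ by its $(L_k+1)$-th play. The algorithm then settles, by the end of phase $k$, on one of the first $J_k$ rows. Each of these has $R_i>r$, so
$$A(r)\ge pD_k.\tag{10}$$

*Case 1: $\min\{J,T\}\le M$.* The choice of $k$ gives $\min\{J,T\}\le J_{k+1}\le qJ_k$.

Fix a round $t$, the random choices of the optimal policy, and the learning times of all rows beyond $J$. For $i\le J$, let $\ell_i$ be the number of times that this policy plays row $i$ in the first $t$ rounds if none of the rows $1,\dots,J$ is ever learned. By independence, the probability that none of them is learned by the end of round $t$ is $\prod_{i\le J}G(\ell_i)$.

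Since $G$ is nonincreasing, Jensen's inequality gives $G(\ell)\ge G(L_k)^{\lceil\ell/L_k\rceil}$. At most $\min\{J,T\}$ of the $\ell_i$ are nonzero, and their sum is at most $t$. Using $J_kL_k\ge\Delta_k$, we get
$$\sum_{i\le J}\left\lceil\frac{\ell_i}{L_k}\right\rceil\le qJ_k+\frac t{L_k}\le J_k\left(q+\frac t{\Delta_k}\right).$$
So round $t$ pays more than $r$ with probability at most
$$1-(1-p)^{q+t/\Delta_k}\le p\left(q+\frac t{\Delta_k}\right).$$
Summing over $t$ and applying (8) and (10),
$$B(r)\le p\left(qT+\frac{T(T+1)}{2\Delta_k}\right)\le\left(\frac{2q}\delta+\frac{1+1/T}{(1-\delta)^2}\,K\right)A(r).$$
This is (9).

*Case 2: $\min\{J,T\}>M$.* Then $M=\lfloor1/\alpha\rfloor$ and $k=K-1$, so $\alpha J_k\ge\alpha M/q\ge1/(2q)$. Since $G(L_k)\le G(1)=1-\alpha$,
$$p\ge1-\exp(-1/(2q))\ge1/(4q).$$
By (8) and (10), $B(r)\le T\le(8q/\delta)A(r)$. Since $q/\delta=o(K)$, (9) holds in this case too. ∎

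Lemmas 4 and 5 determine the price, including its leading constant.

**Theorem 3.** *Let the rates be independent draws from an unknown distribution with known mean $\alpha>0$. In each of $\mathbf M_1,\mathbf M_2,\mathbf M_3$, the price over tasks with nonnegative rewards, at most $m$ rows and horizon $T$ is*
$$(1+o(1))\frac{\ln M}{\ln\ln M}\qquad\text{as }M=\min\{m,T,\lfloor1/\alpha\rfloor\}\to\infty.$$
*If the mean is also unknown, the same statement holds with $M=\min\{m,T\}$.*

*Proof.* One of the $K$ ratios in Lemma 4 is at most $(1+o(1))/K$, which gives the lower bound. Lemma 5 gives the upper bound.

If the mean is unknown, apply Lemma 4 with $\alpha=1/T$. For the upper bound, run Algorithm 1 with $M=\min\{m,T\}$. The proof of Lemma 5 uses the mean only in Case 2, which can no longer occur. ∎

## 7 Discussion

**Three-round tasks.** The experiment in [1] has $T=3$. Maximizing (1) gives $\rho_3=7/12$, $2/3$ and $1/2$ in $\mathbf M_1$, $\mathbf M_2$ and $\mathbf M_3$ respectively. A rough estimate of a common rate removes most of this loss. If the rate lies in $[0.73,0.9]$, Theorem 2 guarantees more than 98% of the optimum on every three-round task in $\mathbf M_2$.

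**Staying with a learned row.** All of our matching policies stay with the first row that they see taught successfully. This structure, identified in [1], is therefore enough to attain the worst-case prices above.

It need not be optimal on an individual task with a prior over $\alpha$. Consider $\mathbf M_2$ with $T=3$ and rows $(1,1)$ and $(0,1/(2\varepsilon))$, for small $\varepsilon>0$. Let the common rate be $1$ with probability $\varepsilon$, and $0$ otherwise. By the left side of (4), the best schedule earns $3$. The robot can instead start with the first row, and switch to the second only if the first is learned. This earns $7/2-2\varepsilon$.

**Scope of the bounds.** Our hard instances involve rare successes, and the ratios depend on the rewards being nonnegative. They limit what can be promised for all tasks, and do not predict the loss in a particular user study. Theorem 3 is asymptotic, and its error term decays slowly.

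## 8 Conclusion

We determined how far the optimality guarantee of the partial adaptation game extends to uncertain learning rates, for tasks with known nonnegative rewards. One unknown common rate costs a factor that tends to the golden ratio. Rates drawn independently from an unknown distribution cost $(1+o(1))\ln M/\ln\ln M$, even when their mean is known. In both cases, the asymptotic price is the same whether or not the robot observes learning immediately. It remains open how the price changes when rates are correlated, as they may be for actions that rely on the same robot capability.
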